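# The number of nodes needed to identify a low-rank stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a random graph must be for its distribution to identify a stochastic blockmodel with many blocks and small rank. Such models include the random dot product graphs whose latent distribution has $K$ atoms in $\mathbb R^d$. We prove that $23dK$ nodes identify every model with $K$ blocks and rank $d$, even among all graphons. No genericity, separation or degree condition is required. We also prove that this order is optimal: once $K\ge\lfloor d/3\rfloor!+2d$, some random dot product graphs need at least $dK/32$ nodes. The best previous worst-case bound was quadratic in $K$. The answer differs from that for ordinary mixtures, where $2K-1$ grouped observations suffice in every dimension. We extend the result to directed graphs and to noiseless inner products, and we show that the factor $d$ disappears when the block proportions are distinct.

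## 1 Background and Overview

Many network data sets consist of numerous small graphs, such as classrooms, villages, or subsamples of a graph too large to process. Even when a large graph is available, it is often summarized by the frequencies of its small subgraphs. In both cases the most one can learn is the distribution of the graph on $n$ randomly chosen nodes. If two models agree on this distribution, no amount of such data will tell them apart.

In a stochastic blockmodel (Holland et al., 1983), every node belongs to one of $K$ blocks and a $K\times K$ matrix gives the edge probabilities. The rank $d$ of this matrix can be much smaller than $K$. This happens, for example, in a random dot product graph (Young and Scheinerman, 2007) where many types of node are described by a few latent features.

Allman et al. (2011) asked for the smallest $n$ at which the distribution on $n$ nodes determines the model, and remarked that a complete answer was far off. The analogous question for mixtures is settled. A mixture of $K$ distributions is determined, among such mixtures, by groups of $2K-1$ observations from a common component, whatever the dimension (Rabani et al., 2014; Vandermeulen and Scott, 2019). Graphs are harder because there is no fixed coordinate system: each latent vector is measured only against other latent vectors.

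Several results give identifiability under additional conditions. Allman et al. (2011) treated generic parameters, and Bickel et al. (2011) used a linear independence condition. Celisse et al. (2012) showed that $2K$ nodes suffice when the blocks have distinct expected degrees.

Unconditional results come from the theory of quasirandom graphs. Lovász and Sós (2008) proved that $(10K)^K+K$ nodes identify every blockmodel among all graphons. Lovász (2012) reduced this to $4(2K+3)^8$. Grzesik et al. (2023) reduced it to $4K^2-K$, and to $2K+1$ for distinct degrees. None of these bounds depends on the rank.

Two recent papers study related low-dimensional questions. Dharmawan and Chin (2026) describe what subgraphs of bounded size fail to identify in degree-corrected models of rank two. Hordan et al. (2026) separate clouds of $K$ points in $\mathbb R^d$ by invariant polynomials of degree $O(dK^2)$. Their polynomials are not restricted to densities of simple graphs.

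We answer the question of Allman et al., up to an absolute constant, for blockmodels of low rank. For every $d$ and all sufficiently large $K$, the worst-case number of nodes is of order $dK$. The upper bound holds for all $K$ and $d$, and it improves on $4K^2-K$ whenever $23d<4K-1$. We do not determine the optimal order when $d$ is much larger than $\log K/\log\log K$.

The paper proceeds as follows. Section 2 defines the model and the embedding used in the proof. Section 3 contains the main theorem, and Section 4 gives consequences and variants. Section 5 treats directed graphs and Section 6 discusses what remains open. The technical lemmas are proved in the appendix.

## 2 Model and Embedding

We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$. Graphs have no loops or multiple edges, and are undirected except in Section 5.

### 2.1 Stochastic Blockmodel

A *$K$-block model* is a pair $\theta=(\rho,\mathbf P)$. The vector $\rho\in(0,1)^K$ sums to one, and $\mathbf P\in[0,1]^{K\times K}$ is symmetric with distinct rows. Distinctness loses no generality, since blocks with equal rows can be merged.

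Nodes receive independent labels $\tau(u)$ with distribution $\rho$. Given the labels, the edges are independent, and $uv$ is present with probability $\mathbf P_{\tau(u)\tau(v)}$. Two models are *equivalent* if they differ by a permutation of the blocks.

### 2.2 Random Dot Product Graphs

The *rank* of $\theta$ is the rank of $\mathbf P$. A model of rank $d$ can be written as $\mathbf P_{ij}=\langle\nu_i,\mu_j\rangle$ with latent vectors in $\mathbb R^d$ (Sussman et al., 2012). We call $\theta$ a *random dot product graph in $\mathbb R^d$* if $\mathbf P_{ij}=\langle\nu_i,\nu_j\rangle$ for some $\nu_1,\dots,\nu_K\in\mathbb R^d$. In this case distinct vectors give distinct rows, because
$$\|\nu_i-\nu_j\|^2=\mathbf P_{ii}-2\mathbf P_{ij}+\mathbf P_{jj}.$$

### 2.3 Identifiability Criterion

A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$. It generates a graph by drawing independent uniform points $x_u$ and joining $u$ to $v$ with probability $U(x_u,x_v)$. A blockmodel is a graphon that is constant on the products of $K$ sets of measures $\rho_1,\dots,\rho_K$.

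The *density* of a graph $F$ is
$$t(F,U)=\int\prod_{uv\in E(F)}U(x_u,x_v)\,dx .$$
By inclusion–exclusion, two graphons give the same distribution on $n$ nodes exactly when their densities agree for all graphs with at most $n$ nodes.

We say that *$n$ nodes identify $\theta$* if every graphon with the same distribution on $n$ nodes is, up to a null set, a blockmodel equivalent to $\theta$.

### 2.4 Anchor Embedding

Given a tuple of blocks $b=(b_1,\dots,b_r)\in[K]^r$, called *anchors*, we embed block $i$ as
$$z_i(b)=(\mathbf P_{ib_1},\dots,\mathbf P_{ib_r})\in\mathbb R^r .$$
The tuple is *resolving* if the $K$ points $z_i(b)$ are distinct.

A model of rank $d$ has a resolving $d$-tuple. Indeed, choose $d$ columns that span the column space of $\mathbf P$. Two rows that agree on these columns agree on all columns.

## 3 Main Results

### 3.1 Notation

Let $n(K,d)$ be the least $n$ such that $n$ nodes identify every $K$-block model of rank at most $d$.

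Fix $K$ and $r$. A *statistic of cost $\ell$* is a function of a $K$-block model and a tuple $b\in[K]^r$ that is a linear combination of expressions
$$
\sum_{i_1,\dots,i_\ell\in[K]}\ \prod_{a=1}^{\ell}\rho_{i_a}\,p_a\big(z_{i_a}(b)\big)\prod_{aa'\in E(H)}\mathbf P_{i_ai_{a'}} . \tag{1}
$$
Here $H$ is a graph on $[\ell]$, and each $p_a$ is a polynomial of degree at most $2K-1$ in each of its $r$ variables. We call the nodes of $H$ *free nodes*.

Constants have cost zero, and a statistic of cost $\ell$ also has every larger cost. The product of statistics of costs $\ell$ and $\ell'$ has cost $\ell+\ell'$.

### 3.2 Main Theorem

Our main result gives the order of $n(K,d)$ in both parameters.

**Theorem 1.** *For all $K\ge2$ and $d\ge1$,*
$$n(K,d)\le 23\,dK .$$
*If $K\ge\lfloor d/3\rfloor!+2d$, then also*
$$n(K,d)\ge dK/32 .$$
*The lower bound is witnessed by two inequivalent $K$-block random dot product graphs in $\mathbb R^d$.*

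The order is therefore the same whether or not $K$ and $d$ are known in advance.

For the upper bound, we first show that a competing graphon must have exactly $K$ blocks. We then show that $O(rK)$ nodes give access to weighted sums of statistics over all anchor tuples. There are only $K^r$ tuples, and this lets us single out one embedding by a statistic of cost $O(rK)$. For the lower bound, we construct two models that differ only in the parity of a permutation. The two lemmas below are proved in the appendix.

**Lemma 2.** *A graphon with the same distribution on $4K+2$ nodes as a $K$-block model is itself, up to a null set, a $K$-block model.*

The next proposition is the main step. To raise an edge probability to a high power using a simple graph, we need many nodes from the same block. Grzesik et al. (2023, Lemma 5) obtain such nodes from a uniquely colorable graph whose edges are split into matchings, and they use separate auxiliary nodes for each pair of blocks. We use the same idea, but a resolving tuple lets all pairs of blocks, and all anchors, share their auxiliary nodes. The duplication that makes the weights nonnegative follows Lovász (2012, Proposition 14.44).

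**Proposition 3.** *Fix $K$ and $r$. To each $K$-block model $\theta$ one can assign weights $\lambda_\theta(b)\ge0$, for $b\in[K]^r$, with the following properties.*

1. *If $\theta$ has a resolving $r$-tuple, then $\lambda_\theta(b)>0$ for every $b$.*
2. *If $f$ is a statistic of cost $\ell$, then $\sum_b\lambda_\theta(b)f(\theta,b)$ is a linear combination of densities of graphs with at most $12rK+\ell$ nodes. The coefficients do not depend on $\theta$.*

*Proof.* Let $q=3K-2$, and define a graph $G$ with $r$ components of $q$ nodes each. Component $s$ consists of a clique on $K-1$ nodes and of $2K-1$ further nodes, called the *copies of anchor $s$*. Each copy is adjacent to the whole clique and to no other copy.

Call an assignment of blocks to $V(G)$ *proper* if adjacent nodes receive different blocks. In a proper assignment each clique uses $K-1$ blocks, so all copies of anchor $s$ lie in the one remaining block $b_s$. Every $b\in[K]^r$ arises in this way.

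Number the nodes of each component by $\mathbb Z_q$. For $c\in\mathbb Z_q$, let $M_c$ be the set of edges of $G$, over all components, whose endpoints have numbers summing to $c$. The sets $M_c$ are matchings and they partition $E(G)$.

View $\theta$ as a graphon $U$. For $x,x'\in[0,1]^{V(G)}$, define
$$
g(x,x')=\int\prod_{c\in\mathbb Z_q}\ \prod_{uv\in M_c}\ \sum_{t=1}^r
\big(U(x_u,y_{ct})-U(x_v,y_{ct})\big)\big(U(x'_u,y_{ct})-U(x'_v,y_{ct})\big)\,dy ,\tag{2}
$$
where the integral is over the $qr$ variables $y_{ct}$. Put
$$\omega(x)=\int g(x,x')^2\,dx'\ \ge 0.$$
Both functions depend only on the blocks of their arguments. If $x$ is not proper, a factor in (2) vanishes identically, so $\omega(x)=0$. Let $\lambda_\theta(b)$ be the integral of $\omega$ over the proper $x$ with anchors $b$.

For the first property, let $x$ be proper. When $x'=x$, each factor in (2) is a sum of squares. With positive probability, the blocks of $(y_{c1},\dots,y_{cr})$ form a resolving tuple for every $c$, and then all factors are positive. Hence $g(x,x)>0$. Since $x'$ has the same blocks as $x$ with positive probability, $\omega(x)>0$.

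For the second property, expand (2). A node $u$ lies in at most one edge of $M_c$, so each of $U(x_u,y_{ct})$ and $U(x'_u,y_{ct})$ appears at most once in each term. Use a separate set of $y$ variables for each of the two factors of $g^2$. Then $\int\omega$ is a linear combination of densities of simple graphs on
$$rq+rq+2rq\le12rK$$
nodes.

By linearity we may assume that $f$ has the form (1) with monomials $p_a$. Add the graph $H$, on new nodes, to each graph in the expansion. If $p_a$ has exponent $e$ in variable $s$, join free node $a$ to $e$ different copies of anchor $s$. This is possible because $e\le2K-1$, and the resulting graphs are simple. For proper $x$ with anchors $b$, integrating over the free nodes gives $f(\theta,b)$. The resulting combination of densities is therefore $\sum_b\lambda_\theta(b)f(\theta,b)$. ∎

We also need a standard fact about interpolation on finite sets, together with an elementary inequality.

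**Lemma 4.**

*(a) Let $X\subset\mathbb R^I$, with $I$ finite, have at most $M$ points. Suppose each coordinate takes at most $L$ values on $X$. Then every real function on $X$ is a linear combination of monomials $\prod_e x_e^{\alpha_e}$ satisfying $\alpha_e+1\le L$ for all $e$ and $\prod_e(\alpha_e+1)\le M$.*

*(b) If $L>1$, $1\le v_e\le L$ for all $e$, and $\prod_e v_e\le L^c$, then $\sum_e(v_e-1)\le c(L-1)$.*

These results give the upper bound, with the length of a resolving tuple in place of the rank.

**Proposition 5.** *A $K$-block model with a resolving $r$-tuple is identified by $23rK$ nodes.*

*Proof.* Let $\theta=(\rho,\mathbf P)$ have the resolving tuple $b^*$, and write $z_i^*=z_i(b^*)$. Consider a graphon with the same distribution on $23rK$ nodes. By Lemma 2 it is a $K$-block model $\theta'$.

A *candidate* is a pair consisting of one of the two models and a tuple $b\in[K]^r$. There are at most $2K^r$ candidates. We construct statistics $f_0,\dots,f_3$ in turn. A candidate *survives* a step if all the statistics constructed so far are nonzero on it. The coefficients of these statistics may depend on $\theta$ and $\theta'$, but the same statistics are applied to both models.

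*Step 0: resolving tuples.* Let
$$f_0=\sum_{i_1,\dots,i_K}\ \prod_{a=1}^K\rho_{i_a}\prod_{a<a'}\|z_{i_a}(b)-z_{i_{a'}}(b)\|^2 ,$$
evaluated in the candidate's model. The summand has degree at most $2K-2$ in each coordinate of each $z_{i_a}(b)$, so $f_0$ has cost $K$. It is nonnegative, and it is positive exactly when $b$ is resolving.

*Step 1: marginal distributions.* Fix $s\in[r]$, and consider the distribution of coordinate $s$ of $z_i(b)$ when $i$ is drawn from the block proportions. It has at most $K$ atoms and depends only on the model and on $b_s$. Thus at most $2K$ such distributions occur.

Two different distributions with at most $K$ atoms differ in some moment of order at most $2K-1$. Each such moment is a statistic of cost one. For each distribution other than that of $(\theta,b^*)$, take an affine function of a distinguishing moment that is zero on this distribution and one on that of $(\theta,b^*)$.

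Let $f_1$ be the product of these functions over all such distributions and all $s$. It has cost $2rK$. It equals one if all $r$ marginals agree with those of $(\theta,b^*)$, and zero otherwise.

*Step 2: the joint distribution.* Let $Z_s$ be the set of entries in column $b_s^*$ of $\mathbf P$, and let $Z=Z_1\times\dots\times Z_r$. Every survivor embeds its blocks injectively in the grid $Z$. Since $|Z_s|\le K$, the indicator of a point $z\in Z$ agrees on $Z$ with a polynomial $\chi_z$ of degree at most $K-1$ in each variable. Hence the mass at $z$,
$$w_z=\sum_i\rho_i\,\chi_z(z_i(b)),$$
again evaluated in the candidate's model, is a statistic of cost one.

On a survivor, $w_z$ is either zero or one of the block proportions of $\theta$ or $\theta'$. It therefore takes at most $2K+1$ values. The vector $w=(w_z)_{z\in Z}$ takes at most $2K^r\le(2K+1)^r$ values on survivors.

By Lemma 4, with $v_e=\alpha_e+1$ and $L=2K+1$, every function of $w$ on survivors is a polynomial of total degree at most $2rK$. Let $f_2$ be such a polynomial for the indicator that $w$ equals its value at $(\theta,b^*)$. It has cost $2rK$.

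*Step 3: edge probabilities.* Each remaining survivor has exactly one block at each point $z_i^*$, and this block has the proportion $\rho_i$ of $\theta$. Label that block $i$, and let $\mathbf Q$ be the survivor's probability matrix in this labeling.

On survivors, the power $\mathbf Q_{ij}^\alpha$ is a statistic of cost $2\lceil\sqrt\alpha\,\rceil$. To see this, take $\lceil\sqrt\alpha\,\rceil$ free nodes with polynomial $\chi_{z_i^*}/\rho_i$ and as many further free nodes with polynomial $\chi_{z_j^*}/\rho_j$. Place $\alpha$ edges between the two groups. This construction also works when $i=j$.

The matrix $\mathbf Q$ takes at most $2K^r\le(2K)^r$ values, and each entry takes at most $2K^2$ values. By Lemma 4(a), the indicator of $\mathbf Q=\mathbf P$ is a combination of monomials $\prod_e\mathbf Q_e^{\alpha_e}$ for which the numbers $v_e=\sqrt{\alpha_e+1}$ satisfy
$$v_e\le2K,\qquad\prod_e v_e\le(2K)^{r/2}.$$
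Every integer $\alpha\ge0$ satisfies $\lceil\sqrt\alpha\,\rceil\le3(\sqrt{\alpha+1}-1)$. This is checked directly for $\alpha\le2$, and otherwise follows from $v+1\le3(v-1)$ for $v\ge2$. By Lemma 4(b), each monomial therefore has cost at most
$$6\sum_e(v_e-1)\le6rK .$$
Let $f_3$ be the resulting statistic.

*Conclusion.* The product $f=f_0f_1f_2f_3$ has cost at most $K+2rK+2rK+6rK\le11rK$. It is nonnegative on all candidates and positive on $(\theta,b^*)$. It vanishes on any candidate whose model is not equivalent to $\theta$. Proposition 3 gives
$$\sum_b\lambda_{\theta'}(b)f(\theta',b)=\sum_b\lambda_\theta(b)f(\theta,b)>0 .$$
Hence $f(\theta',b)>0$ for some $b$, and $\theta'$ is equivalent to $\theta$. ∎

The lower bound combines two known obstructions. First, a polynomial of degree less than $m$ that is invariant under rotations of an $m$-gon cannot detect the phase of a single harmonic. Examples of this kind appear in multi-reference alignment (Bandeira et al., 2020). Second, an alternating polynomial in $s$ variables has degree at least $\binom s2$, a classical fact; the alternating group is also the hard case for invariant networks in Maron et al. (2019). We arrange for the two degrees to multiply while using only $3s$ dimensions.

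**Proposition 6.** *Let $s\ge2$, $m\ge3$ and $K\ge ms+s!/2$. There are two inequivalent $K$-block random dot product graphs in $\mathbb R^{3s}$ for which the random matrix $(\mathbf P_{\tau(u)\tau(v)})_{u,v\in[n]}$ has the same distribution whenever*
$$n<m\binom s2 .$$
*In particular, the two models give the same distribution of graphs on $n$ nodes.*

*Proof.* Write $\mathbb R^{3s}$ as $s$ slots, each a copy of $\mathbb R^3$. We use three kinds of blocks.

- A *polygon block* $(i,j)$, for $i\in[s]$ and $j\in\mathbb Z_m$, has $(1,\cos(2\pi j/m),\sin(2\pi j/m))$ in slot $i$ and zero elsewhere.
- An *orientation block*, one for each even permutation $\pi$ of $[s]$, has $(\pi(i),0,0)$ in slot $i$ for every $i$.
- A *padding block* $t$, for $1\le t\le K-ms-s!/2$, has $(s+t,0,0)$ in every slot.

These vectors are distinct and their inner products are nonnegative. Scale them by a common factor so that all inner products are at most one, and let $\mathbf P$ be their Gram matrix. Rotating or reflecting a single polygon permutes the blocks and preserves $\mathbf P$. So does an even permutation of the slots.

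For $\phi\in\mathbb R^s$, give block $(i,j)$ the weight
$$1+\tfrac12\cos\frac{\phi_i+2\pi j}{m},$$
and give every other block weight one. The weights sum to $K$. Dividing by $K$ gives block proportions $\rho(\phi)$.

Fix a possible value of the matrix $(\mathbf P_{\tau(u)\tau(v)})_{u,v\in[n]}$, and let $p(\phi)$ be its probability. This is a polynomial of degree at most $n$ in the proportions. It is therefore a linear combination of the functions $\exp(\sqrt{-1}\,\langle a,\phi\rangle/m)$ with $a\in\mathbb Z^s$ and $\sum_i|a_i|\le n$.

Rotating polygon $i$ shows that $p$ has period $2\pi$ in $\phi_i$, so only vectors $a\in m\mathbb Z^s$ occur. Reflecting polygon $i$ shows that $p$ is even in $\phi_i$. Thus $p$ is a combination of products $\prod_i\cos(k_i\phi_i)$ with integers $k_i\ge0$ and $\sum_ik_i\le n/m$. Since $\cos(k\phi_i)$ is a polynomial of degree $k$ in $\cos\phi_i$,
$$p(\phi)=R(\cos\phi_1,\dots,\cos\phi_s),\qquad\deg R\le n/m<\binom s2 .$$

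The polynomial $R$ is invariant under even permutations of its variables. Hence
$$R(u_1,u_2,u_3,\dots,u_s)-R(u_2,u_1,u_3,\dots,u_s)$$
is alternating, and so is divisible by $\prod_{i<j}(u_i-u_j)$. Its degree is less than $\binom s2$, so it is zero.

Now choose distinct $\phi_1,\dots,\phi_s\in(0,\pi)$, and let $\phi'$ be obtained by exchanging $\phi_1$ and $\phi_2$. We have shown that $(\rho(\phi),\mathbf P)$ and $(\rho(\phi'),\mathbf P)$ give the same distribution on $n$ nodes.

Suppose the two models were equivalent. The three kinds of blocks have different diagonal entries in $\mathbf P$, so the equivalence preserves kinds. Among polygon blocks, the polygons are the connected components of the relation of having positive inner product. The equivalence therefore permutes the polygons by some permutation $\sigma$.

The inner products of an orientation block with the $s$ polygons are proportional to $(\pi(1),\dots,\pi(s))$. Since orientation blocks map to orientation blocks, $\sigma$ is even. On the other hand, the largest weight on polygon $i$ is $1+\frac12\cos(\phi_i/m)$, and these $s$ numbers are distinct. This forces $\sigma=(1\,2)$, a contradiction. ∎

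We can now combine the two bounds.

*Proof of Theorem 1.* A model of rank at most $d$ has a resolving tuple of length at most $d$. The upper bound follows from Proposition 5.

For the lower bound, first let $d\ge6$. Put $s=\lfloor d/3\rfloor$ and $m=\lfloor(K-s!/2)/s\rfloor$. Since $K\ge s!+6s$, we have $m\ge3$ and
$$ms\ge K-s!/2-s\ge K/2.$$
Also $s-1\ge d/8$, because $d\le3s+2$ and $s\ge2$. Proposition 6 gives
$$n(K,d)\ge\frac{ms(s-1)}2\ge\frac{dK}{32}.$$

For $d\le5$ a standard example of rank one suffices. For $0\le j\le2K-1$, give the latent position $(j+1)/(2K)$ the mass $\binom{2K-1}{j}2^{-(2K-2)}$. The even $j$ form one $K$-block model and the odd $j$ form another. They are inequivalent because their diagonal entries differ.

Their latent distributions have the same moments up to order $2K-2$, because the $(2K-1)$st finite difference of a polynomial of that degree is zero. In rank one, the density of $F$ is the product, over its nodes $u$, of the moment of order $\deg u$. The two models therefore agree on $2K-1$ nodes, and $n(K,d)\ge2K\ge dK/32$. ∎

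## 4 Extensions

Theorem 1 determines when a low-rank model can be learned from many small graphs.

**Corollary 7.** *Suppose we observe $M$ independent graphs on $n$ nodes from a $K$-block model of rank at most $d$. If $n\ge23dK$, there is an estimator that converges almost surely to the true parameters, up to equivalence, as $M\to\infty$. If $K\ge\lfloor d/3\rfloor!+2d$ and $n<dK/32$, no estimator is consistent for all such models.*

*Proof.* Consider the compact set of all $(\rho,\mathbf P)$ with $K$ blocks, allowing zero proportions and repeated rows. Choose a point whose distribution on $n$ nodes is closest in total variation to the empirical distribution. By the strong law of large numbers, every limit point of these estimates has the true distribution. By Theorem 1, it is equivalent to the true model. The second statement follows from the pair of models in the lower bound. ∎

The factor $d$ is not caused by the noise in the edges.

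**Corollary 8.** *Let $d\ge6$ and $K\ge\lfloor d/3\rfloor!+2d$. Suppose that we observe the exact Gram matrix of $n$ sampled latent vectors. The least $n$ for which its distribution determines every $K$-block random dot product graph in $\mathbb R^d$ lies between $dK/32$ and $23dK$.*

*Proof.* The distribution of the Gram matrix determines that of the graph, which gives the upper bound. Proposition 6 concerns the Gram matrix itself, which gives the lower bound. ∎

Proposition 5 also applies to many models of full rank.

**Corollary 9.** *If every two rows of $\mathbf P$ differ in at least $\delta K$ entries, then $23K\lceil2\delta^{-1}\ln K\rceil$ nodes identify the model. If some column of $\mathbf P$ has distinct entries, then $23K$ nodes identify it.*

*Proof.* A uniformly random $r$-tuple fails to be resolving with probability at most $\binom K2e^{-\delta r}$. This is less than one for $r=\lceil2\delta^{-1}\ln K\rceil$. In the second case we may take $r=1$. ∎

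In Proposition 6 the orientation blocks have equal proportions. Some ties are necessary for a large lower bound, as the next result shows. Its proof is in the appendix.

**Proposition 10.** *A $K$-block model with distinct block proportions is identified by $12K$ nodes, whatever its rank.*

## 5 Directed Version

In the directed model, $\mathbf P$ and $U$ need not be symmetric, and the edges on different ordered pairs are conditionally independent. We require that any two blocks differ in their rows or in their columns. Densities are taken over directed graphs with at most one edge on each ordered pair. As in Sussman et al. (2012), we concatenate an outgoing and an incoming embedding.

**Theorem 11.** *Every directed $K$-block model of rank at most $d$ is identified, among all such functions $U$, by $50dK$ nodes. If $K\ge\lfloor d/3\rfloor!+2d$, some of these models need at least $dK/32$ nodes.*

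*Proof.* Define
$$z_i(b)=(\mathbf P_{ib_1},\dots,\mathbf P_{ib_r},\mathbf P_{b_1i},\dots,\mathbf P_{b_ri})\in\mathbb R^{2r}.$$
The indices of a spanning set of columns, together with those of a spanning set of rows, form a resolving tuple with $r\le2d$.

Lemma 2 remains valid, as explained after its proof. In (2), add to each summand the same product with the two arguments of every $U$ exchanged. A free node may send an edge to a copy of an anchor and also receive one from it. Hence all $2r$ coordinates can be used up to degree $2K-1$, and Proposition 3 holds with the same node count.

In Proposition 5, Step 1 now treats $2r$ marginals and costs $4rK$. The other costs are unchanged, since the number of candidates is still at most $2K^r$. The total is at most $25rK\le50dK$.

For $d\ge6$ the lower bound follows from Proposition 6, since the probability matrix also determines the distribution of the directed graph. For $d\le5$, use the rank-one pair from the proof of Theorem 1. In a directed graph on $K$ nodes every total degree is at most $2K-2$, so these two models agree on $K$ nodes. ∎

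## 6 Discussion

For each fixed latent dimension, the number of nodes needed is linear in the number of blocks, as it is for ordinary mixtures. The slope, however, is proportional to the dimension. For $d\ge6$ our proofs give
$$\frac{\lfloor d/3\rfloor-1}{2}\le\liminf_{K\to\infty}\frac{n(K,d)}K\le\limsup_{K\to\infty}\frac{n(K,d)}K\le23d .$$
For example, taking $s=6$ and $m=1000$ gives two models in $\mathbb R^{18}$ with $6360$ blocks that agree on $14999$ nodes. A model of the same size with distinct degrees needs at most $12721$. We have not tried to optimize the constant $23$, and the exact slope is open.

The two models in Proposition 6 have the same matrix $\mathbf P$ and the same list of block proportions. They differ only in which proportion belongs to which block. Their agreement depends on exact symmetry, and Corollary 9 and Proposition 10 show that removing ties makes identification much cheaper. Since densities are continuous in the parameters, models close to this pair can still require a great many small graphs to tell apart. We have not studied rates of convergence.

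The condition on $K$ in the lower bound comes from the $s!/2$ orientation blocks. It restricts the matching bounds to $d$ of order at most $\log K/\log\log K$. For larger rank our upper bound remains valid, but we do not claim that it is sharp. Our lower bound also uses unequal proportions, and we do not know the correct dependence on $d$ when all blocks have the same size.

## Appendix: Proofs of Technical Lemmas

**Lemma 2.** *A graphon with the same distribution on $4K+2$ nodes as a $K$-block model is itself, up to a null set, a $K$-block model.*

*Proof.* Let $U$ be a graphon and let $k\ge2$. For $x,x'\in[0,1]^k$, define
$$
h_k(x,x')=\int\det\Big[\prod_{j=1}^{k-1}\big(1+U(x_a,y_j)U(x'_{a'},y_j)\big)\Big]_{a,a'\in[k]}\,dy, \tag{3}
$$
and put $D_k(U)=\iint h_k(x,x')^2\,dx\,dx'$.

Each term of the determinant uses every row and every column once. So no edge is repeated in the expansion of (3), and $D_k(U)$ is a linear combination of densities of simple graphs on $2k+2(k-1)=4k-2$ nodes.

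Let $\Phi(x,y)$ be the matrix with rows indexed by $a\in[k]$, columns indexed by $S\subseteq[k-1]$, and entries $\prod_{j\in S}U(x_a,y_j)$. The matrix in (3) is $\Phi(x,y)\Phi(x',y)^T$. Let $\Psi(x)$ be the vector of all $k\times k$ minors of $\Phi(x,\cdot)$, viewed as an $L^2$ function of $y$. The Cauchy–Binet formula gives
$$h_k(x,x')=\langle\Psi(x),\Psi(x')\rangle .$$
Thus $D_k(U)$ is the squared Hilbert–Schmidt norm of the positive operator $\int\Psi(x)\otimes\Psi(x)\,dx$. It vanishes exactly when $\Psi(x)=0$ for almost every $x$.

We claim that $\Psi(x)\ne0$ exactly when the functions $U(x_a,\cdot)$ are distinct in $L^2$. If two of them agree, then $\Phi(x,y)$ has two equal rows for almost every $y$, so $\Psi(x)=0$.

Suppose instead that they are distinct. Let $Z\subset\mathbb R^k$ be the support of the random vector $(U(x_a,y))_{a\in[k]}$, where $y$ is uniform. Any two coordinates differ on some element of $Z$. Under the entrywise product $\circ$, the set $Z$ and the all-ones vector therefore generate the whole algebra $\mathbb R^k$.

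Let $V_0$ be the span of the all-ones vector. If $V_{j-1}\ne\mathbb R^k$, some $\zeta_j\in Z$ makes
$$V_j=V_{j-1}+\zeta_j\circ V_{j-1}$$
strictly larger, since otherwise $V_{j-1}$ would contain the whole algebra. Hence we can choose $\zeta_1,\dots,\zeta_{k-1}\in Z$ with $V_{k-1}=\mathbb R^k$. This says that the entrywise products of subsets of the $\zeta_j$ span $\mathbb R^k$. Spanning is an open condition and the $\zeta_j$ lie in the support, so $\Phi(x,y)$ has rank $k$ with positive probability. This proves the claim.

Consequently $D_k(U)>0$ exactly when the distribution of the random function $U(x,\cdot)\in L^2$ has at least $k$ support points. A $K$-block model has $D_K>0$ and $D_{K+1}=0$, and both quantities are determined by $4K+2$ nodes.

For a graphon with the same values, $U(x,\cdot)$ takes exactly $K$ values up to a null set, say on sets $S_1,\dots,S_K$ of positive measure. By symmetry, $U$ is almost everywhere constant on each $S_i\times S_j$. The resulting matrix has distinct rows. ∎

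In the directed case, add $U(y_j,x_a)U(y_j,x'_{a'})$ inside each factor of (3), and replace $U(x,\cdot)$ by the pair $(U(x,\cdot),U(\cdot,x))$. The matrix $\Phi$ then has $3^{k-1}$ columns. Each $y_j$ supplies a pair of vectors $(\zeta_j,\zeta_j')$, and we set $V_j=V_{j-1}+\zeta_j\circ V_{j-1}+\zeta_j'\circ V_{j-1}$. The same argument shows that the pair takes exactly $K$ values, so $U$ is again constant on each $S_i\times S_j$.

**Proof of Lemma 4.** For (a) we use standard monomials (see Cox et al., 1997). Order the monomials by total degree and then lexicographically. Call a monomial *standard* if, as a function on $X$, it is not a linear combination of earlier monomials. The standard monomials form a basis of the functions on $X$, so there are at most $M$ of them.

The order is compatible with multiplication, so every multiple of a nonstandard monomial is nonstandard. Hence all $\prod_e(\alpha_e+1)$ divisors of a standard monomial are standard, which gives the product bound. The monomial $x_e^{L}$ is nonstandard, because a monic polynomial of degree $L$ in $x_e$ vanishes on $X$. This gives $\alpha_e+1\le L$.

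For (b), concavity of the logarithm gives $v-1\le(L-1)\ln v/\ln L$ for $1\le v\le L$. Summing over $e$ proves the claim. ∎

**Proof of Proposition 10.** By Lemma 2, a graphon that agrees with $\theta$ on $12K$ nodes is a $K$-block model $\theta'=(\rho',\mathbf P')$.

In any $K$-block model, let $\Gamma(x)=\int h_K(x,x')^2\,dx'$. This function is symmetric in $x_1,\dots,x_K$. By the proof of Lemma 2, it equals a constant $\gamma>0$ when the $x_a$ lie in different blocks, and is zero otherwise. Its expansion uses $3K-2$ further nodes and has no edges among the $x_a$.

For $S,T\subseteq[K]$, form $x^S$ and $x^T$ by replacing the coordinates of $x$ in $S$, respectively $T$, with separate new variables. Then
$$
\int\Gamma(x)\Gamma(x^S)\Gamma(x^T)=\gamma^3\,|S|!\,|T|!\prod_i\rho_i\ \sum_{\pi}\ \prod_{a\in S}\rho_{\pi(a)}\prod_{a\in T}\rho_{\pi(a)}, \tag{4}
$$
where $\pi$ runs over the permutations of $[K]$.

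Adding the edge $x_1x_2$ inserts the factor $\mathbf P_{\pi(1)\pi(2)}$ in the sum. Attaching a new leaf to $x_1$ instead inserts the factor $\sum_j\rho_j\mathbf P_{\pi(1)j}$. All these expressions are combinations of densities of simple graphs on at most $3K+3(3K-2)+1\le12K$ nodes. They therefore agree for $\theta$ and $\theta'$.

Taking $S=T=\emptyset$ in (4) shows that $\gamma^3\prod_i\rho_i$ is the same for both models. Taking $T=\emptyset$ and varying $S$ then shows that $\rho$ and $\rho'$ have the same elementary symmetric functions. We may thus relabel $\theta'$ so that $\rho'=\rho$.

Since the proportions are distinct, the multilinear expression
$$\prod_{a\ne1}(\rho_{\pi(a)}-\rho_i)$$
is a nonzero constant times the indicator of $\pi(1)=i$. The analogous product over $a\ne2$ gives the indicator of $\pi(2)=j$. Expand the first product over the sets $S$ and the second over the sets $T$. The version of (4) with the edge then gives $\mathbf P_{ij}=\mathbf P'_{ij}$ for all $i\ne j$.

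The version with the leaf, taking $T=\emptyset$, gives $\sum_j\rho_j\mathbf P_{ij}=\sum_j\rho_j\mathbf P'_{ij}$ for every $i$. Hence the diagonal entries agree as well. ∎
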